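# Redundant factors at the detection threshold under $L_{1/2}$ shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Increasing shrinkage priors are expected to empty the columns of a loading matrix that the data do not need. We determine how far the $L_{1/2}$ prior of Liu, Zhou, Fan and Ke shrinks these columns when the dimension $p$ exceeds the sample size $n$. The data are assumed to have a fixed number of factors, with loadings and noise variances drawn from the prior itself.

If a fixed, larger number of columns is fitted and $n\ll p\ll n^7$, the squared norm of each redundant column is asymptotic under the posterior to the Baik–Ben Arous–Péché detection threshold. This diverges like $\sqrt{p/n}$ and does not depend on the shrinkage hyperparameters. With infinitely many columns, we find the first-order size of every redundant shrinkage parameter, for a range of hyperparameters containing the values those authors use and for $p\gg n$ below an explicit power of $n$. The number of columns at the threshold then grows as a power of $np$.

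Finally, for finitely many columns and $p=\lfloor n^\gamma\rfloor$ with $\gamma>1$, we characterize the hyperpriors that make the redundant eigenvalues vanish, among fixed, stochastically ordered hyperpriors with tails no lighter than exponential. Tails of order $1/\log\log x$ succeed, and tails of order $1/\log x$ fail.

*Keywords:* Factor analysis, Overfitted model, Posterior lower bound, Spiked covariance

## 1 Introduction

The number of factors in a factor model is rarely known. A common Bayesian response is to fit too many and let the prior remove the surplus, as with the multiplicative gamma process (Bhattacharya & Dunson 2011) and the cumulative shrinkage process (Legramanti et al. 2020). Liu et al. (2026) built a particularly simple prior of this kind from the $L_{1/2}$ prior of Ke & Fan (2025), with one independent gamma parameter per column. They bounded the entrywise truncation error under the prior, showed that shrinkage increases with the column index, and obtained weak posterior consistency for fixed $p$. Most of their examples have $p>n$, where these results do not describe the posterior.

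In high dimensions, contraction rates are available for priors designed around sparsity (Pati et al. 2014, Ohn et al. 2023). Mauri & Dunson (2026) prove that an empirical Bayes spectral procedure shrinks superfluous components when $p\asymp n$. For overfitted mixtures, Rousseau & Mengersen (2011) give conditions under which the extra components empty. On the negative side, Bhattacharya et al. (2016) prove that several continuous shrinkage priors are suboptimal for normal means, and Ma & Liu (2020) show that diffuse slabs inflate the loadings of the true factors. None of these works determines the size of a redundant column under an increasing shrinkage posterior.

A separate literature asks when a weak factor can be detected. With unit noise variance, a factor produces an outlying sample eigenvalue when its squared loading norm exceeds $\sqrt{p/n}$ (Baik et al. 2005). Below this level, and under conditions on the distribution of the loadings, the likelihood ratio stays bounded in probability (Onatski et al. 2013, Perry et al. 2018, El Alaoui & Jordan 2018, Banerjee & Ma 2018). These likelihood results concern fixed rank and $p\asymp n$. The $L_{1/2}$ model has infinitely many columns, unknown noise variances, and loadings without exponential moments.

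In this paper, we show that the $L_{1/2}$ posterior shrinks a redundant column until it becomes undetectable and no further, unless the prior alone already makes it smaller. We work in a setting favorable to the prior, where it is correctly specified for the true loadings and the noise variances. We obtain three results.

- For a fixed number of columns, the redundant eigenvalues are at least of order $\sqrt{p/n}$ whenever $p\ge n$. For $n\ll p\ll n^7$ we find the exact size of the redundant columns, and the exponent $7$ is sharp.
- For infinitely many columns, under restrictions on the hyperparameters and on the growth of $p$, the posterior scales of the redundant columns are the prior scales capped at the detection threshold.
- For a fixed number of columns and $p=\lfloor n^\gamma\rfloor$ with $\gamma>1$, we give a necessary and sufficient condition for fixed, ordered, heavier-tailed hyperpriors to remove the effect. No polynomial tail satisfies it.

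To our knowledge, concentration of an overfitted factor posterior at the detection threshold has not been established before.

Section 2 describes the model and states these results. Section 3 gives the two detection bounds behind them. Section 4 discusses their scope. The proofs are in Appendices A and B.

## 2 Model and priors

We write $\mu_k(\cdot)$ for the $k$th largest eigenvalue, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $n\to\infty$ with $p=p(n)$. The positive constants $C$ and $\kappa$ do not depend on $n$ and may change between occurrences.

### 2.1 Latent factor model

Let $X$ be the $p\times n$ matrix with independent columns
$$
x_i=B\eta_i+\varepsilon_i,\qquad \eta_i\sim\mathcal N(0,I_K),\qquad \varepsilon_i\sim\mathcal N(0,\Omega).
$$
Here $B$ is $p\times K$, with $K$ either fixed or infinite, and $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$. The covariance of $x_i$ is $\Sigma=BB^\top+\Omega$.

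### 2.2 Prior specification

The prior $\Pi$ of Liu et al. (2026) has independent columns, and the entries of column $k$ are independent given $\lambda_k$, with
$$
\pi(B_{jk}\mid\lambda_k)=\frac{\lambda_k^2}{4}e^{-\lambda_k|B_{jk}|^{1/2}},\qquad \lambda_k\sim\operatorname{Gamma}(a+k^{c_1},\,k^{-c_2}).\tag{1}
$$
The second gamma parameter is a rate, and $a,c_1,c_2>0$ are fixed. Put $c=c_1+c_2$, so that $\lambda_k$ is close to $k^c$ for large $k$. The standardized loadings $\xi_{jk}=\lambda_k^2B_{jk}/\sqrt{120}$ are i.i.d., symmetric, of unit variance, and independent of the $\lambda_k$.

The $\sigma_j^2$ are i.i.d. from a fixed law $G$ with $\mathbb E\sigma_j^{-8}<\infty$, independently of $B$. This covers every inverse-gamma prior, and also a known common variance. Define
$$
m=\mathbb E\sigma_j^{-4},\qquad \theta_*=\sqrt{\frac{p}{mn}},\qquad \lambda_*=120^{1/4}(mnp)^{1/8},\qquad k_*=\lambda_*^{1/c},\qquad t_k=\Big(\frac{\lambda_*}{\lambda_k}\Big)^4 .
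$$
Then $B_{\cdot k}=(t_k\theta_*/p)^{1/2}\xi_{\cdot k}$. Section 3 shows that $\theta_*$ is the detection threshold for the squared norm of a column when $p/n\to\infty$ and $\log p=o(n)$. Thus $t_k$ is the strength of column $k$ relative to that threshold.

**Sampling assumption.** Fix an integer $0\le r<K$. The true $\Omega$ and the first $r$ columns of the true loading matrix are drawn from the prior, and the other true columns are zero. Let $P_0$ be the resulting law of $X$.

We say that an event $A_n$ holds *a posteriori* if $\mathbb E_0\Pi(A_n\mid X)\to1$. A convergence $Y_n\to y$ holds a posteriori if $|Y_n-y|\le\epsilon$ holds a posteriori for every $\epsilon>0$. By Markov's inequality, such statements also hold for fixed true parameters outside a set of prior probability $o(1)$. If $r=0$ and $G$ is the point mass at $1$, the data are simply a sample from $\mathcal N(0,I_p)$.

### 2.3 Properties of the posterior

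We begin with the truncated model used in computation.

**Theorem 2.1.** *Let $K$ be finite and $a,c_1,c_2>0$.*

*(i) If $p\ge n$, there is $\kappa>0$ such that $\mu_K(BB^\top)\ge\kappa\theta_*$ a posteriori.*

*(ii) If $p/n\to\infty$ and $p=o(n^7)$, then for all $r<k,l\le K$,*
$$
\frac{\lambda_k}{\lambda_*}\to1,\qquad \frac{B_{\cdot k}^\top B_{\cdot l}}{\theta_*}\to 1\{k=l\}\qquad\text{a posteriori}.
$$

*(iii) If $p/n^7\to\infty$, then $\lambda_k/\lambda_*\to0$ a posteriori for every $k$.*

For example, for $\mathcal N(0,I_p)$ data with known noise variance, the posterior is inconsistent in operator norm whenever $p\ge n$. In the range of (ii), $\|\Sigma-I_p\|/\sqrt{p/n}\to1$ a posteriori. No fixed choice of $a,c_1,c_2$ improves even the constant.

The next theorem treats all columns of the infinite model simultaneously.

**Theorem 2.2.** *Let $K=\infty$, $c_1>1$ and $0<c_2<1$. Suppose that $p/n\to\infty$ and $p=o(n^{8c/(1+c_1)-1})$. Then*
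$$
\sup_{k>r}\left|\frac{\lambda_k}{\max(\lambda_*,k^c)}-1\right|\to0\qquad\text{a posteriori}.\tag{2}
$$
*Moreover, fix $\epsilon>0$ and a sequence $L=o(k_*)$. A posteriori, every matrix $\Psi$ of rank at most $L$ satisfies*
$$
\|BB^\top-\Psi\|\ge(1-\epsilon)\theta_*,\qquad \|BB^\top-\Psi\|_F^2\ge(1-\epsilon)\frac{8c}{8c-1}\,k_*\theta_*^2 .\tag{3}
$$

About $k_*$ columns therefore sit at the threshold. In (3), $\Psi$ may be the true low-rank component, or the contribution of the first $L$ columns of $B$. The second choice bounds the posterior truncation error from below. Liu et al. use $c_1=2.3$ and $c_2=0.7$, for which $k_*\asymp(np)^{1/24}$ and the theorem covers $n\ll p\ll n^{69/11}$.

A restriction on $c_1$ is necessary, because many weak factors can be detected collectively.

**Proposition 2.3.** *Let $K=\infty$, $r=0$, and let $G$ be the point mass at $1$. Suppose that $c_1,c_2<1\le c$ and $n\le p\le n^3$. For every $\epsilon>0$, a posteriori fewer than $\epsilon k_*$ columns have $t_k\ge\epsilon$. In particular, (2) fails.*

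We next ask whether replacing the gamma hyperprior can remove the redundant factors.

**Theorem 2.4.** *Let $K$ be finite and $p=\lfloor n^\gamma\rfloor$ with $\gamma>1$. In (1), give the $\lambda_k$ independent laws on $(0,\infty)$ that do not depend on $n$. Suppose their survival functions satisfy $S_1\le\dots\le S_K$ and $S_1(x)\ge e^{-Cx}$ for large $x$. The following are equivalent.*

*(i) For every true number of factors $r<K$, $\mu_{r+1}(BB^\top)\to0$ a posteriori.*

*(ii) For every $k$, $S_k(x^2)/S_k(x)\to1$ as $x\to\infty$.*

The condition fails for the half-Cauchy distribution and every other polynomial tail. It also fails for the log-Cauchy distribution, whose tail is of order $1/\log x$. It holds for $S_k(x)=1/\log\log(e^e+x)$.

Finally, the proofs use a posterior counterpart of the increasing shrinkage property in Lemma 2.3 of Liu et al. It holds for every data set.

**Lemma 2.5.** *Under (1), for all $k<l$, $u\ge1$ and $y\ge0$,*
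$$
\Pi(\lambda_k\ge u\lambda_l,\ \lambda_k\ge\lambda_l+y\mid X)\le u^{-(l^{c_1}-k^{c_1})}\,e^{-y(k^{-c_2}-l^{-c_2})}.
$$
*In addition, the posterior of $\lambda_k$ is stochastically smaller than $\operatorname{Gamma}(a+k^{c_1}+2n,\,k^{-c_2})$.*

## 3 Detection of weak factors

The results of this section hold for any fixed independent hyperpriors. Let $f_0$ be the density of $P_0$. For a set $A$ of parameters, put
$$
Z(A)=\frac1{f_0(X)}\int_A f(X\mid B,\Omega)\,d\Pi ,
$$
and let $Z$ be the value for the whole parameter space. Then
$$
\Pi(A\mid X)=Z(A)/Z,\qquad \mathbb E_0Z(A)=\Pi(A).\tag{4}
$$
A lower bound on $Z$ thus excludes all sets of much smaller prior mass, as in Castillo (2008). To locate the posterior exactly, we need a lower bound valid up to the threshold and a test valid down to it.

### 3.1 Factors below the threshold

For $t=(t_k)_{k>r}$, let $P_t$ be the law of $X$ under the prior conditioned on these strengths. The choice $t=0$ corresponds to $P_0$.

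**Lemma 3.1.** *Assume either that $p/n\to\infty$ and $\tau\in(0,1)$, or that $p\ge n$ and $\tau=\tau_0$, a positive constant depending only on $G$. For each $\alpha\in(0,1)$ there is $C=C(\alpha,\tau,G)$ such that, for large $n$,*
$$
P_t(E)\ge\exp\Big\{-C\Big(1+\sum_{k>r}\sqrt{t_k}\Big)^2\Big\}
$$
*whenever $\sup_{k>r}t_k\le\tau$ and $P_0(E)\ge\alpha$.*

Suppose that $A$ is determined by $(t_k)_{k>r}$, and that $\sup_{k>r}t_k\le\tau$ and $\sum_{k>r}\sqrt{t_k}\le s$ on $A$. Then, with $P_0$-probability at least $1-\alpha$,
$$
Z(A)\ge\Pi(A)\,e^{-2C(1+s)^2}.\tag{5}
$$
Indeed, the event on which (5) fails has probability at most $e^{-2C(1+s)^2}$ under $\int P_t\,d\Pi(t\mid A)$. By the lemma, its $P_0$-probability is below $\alpha$.

### 3.2 Factors above the threshold

**Lemma 3.2.** *Assume $p/n\to\infty$ and $\log p=o(n)$. Fix $\alpha,\delta>0$ and a sequence of integers $N>r$ with $N=o(n)$. Let $\mathcal T$ be the set of $\lambda=(\lambda_k)_{k\ge1}$ such that $\sum_{k>N}t_k\le N$ and at least $r+1$ of the $t_k$ exceed $1+\delta$. There are events $E_n$ and $\kappa>0$ such that*
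$$
\liminf_n P_0(E_n)\ge1-\alpha,\qquad \sup_{\lambda\in\mathcal T}P(E_n\mid\lambda)\le e^{-\kappa n}\quad\text{for large }n.
$$

Since $\mathbb E_0[1_{E_n}Z(\mathcal T)]\le e^{-\kappa n}$, it follows that
$$
Z\ge e^{-o_P(n)}\quad\Longrightarrow\quad\mathbb E_0\Pi(\mathcal T\mid X)\to0.\tag{6}
$$

These bounds explain Theorem 2.1(ii). Increasing $\lambda_k$ by a fixed fraction beyond $\lambda_*$ costs order $\lambda_*$ in log prior mass and gains only $O_P(1)$ in log likelihood. Decreasing it by a fixed fraction gains order $\lambda_*$ and costs order $n$. The condition $p=o(n^7)$ is exactly $\lambda_*=o(n)$.

## 4 Conclusion and discussion

The consistency result of Liu et al. (2026) cannot be extended to the operator norm when $p\ge n$. In the ranges of Theorems 2.1(ii) and 2.2, deleting the redundant columns from a posterior draw changes its covariance by a diverging amount in that norm. The effect is invisible in a typical single loading, which has order $(np)^{-1/4}$. Posterior means of the columns cannot reveal it either, since the exact posterior is invariant under sign changes.

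The scale $\lambda_*$ grows slowly, and our results do not conflict with their simulations. For $n=100$, $p=1956$ and $m=1$, we have $\lambda_*\approx15$. Their hyperparameters give the first redundant parameter in that example, $\lambda_6$, a prior mean of about $270$, so the prior alone puts that column far below the threshold. Comparing the prior means of the $\lambda_k$ with $\lambda_*$ is a simple check on a proposed choice of hyperparameters.

Our statements concern posterior draws, and we make no claim about the posterior mean of $\Sigma$. We have not treated true parameters that are atypical for the prior. The exact constant for $p\asymp n$, upper bounds matching (3), and the profile of the infinite model outside the range $c_1>1>c_2$ remain open.

## Appendix A. Proofs for Section 2

### A.1 Prior estimates

A gamma distribution with shape at least one has hazard rate at most its rate parameter. Hence, for $x,y\ge0$,
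$$
\Pi(\lambda_k\ge x+y)\ge e^{-yk^{-c_2}}\,\Pi(\lambda_k\ge x).\tag{A.1}
$$
Chernoff's bound gives, for fixed $u>1$ and large $k$,
$$
\Pi(\lambda_k/k^c\notin[1/u,u])\le e^{-\kappa k^{c_1}}.\tag{A.2}
$$
Let $\Xi$ consist of $q$ given columns of $(\xi_{jk})$. For fixed $\epsilon\in(0,1)$ and large $p$,
$$
\Pi\{\mu_q(\Xi^\top\Xi)<(1-\epsilon)p\}\le qe^{-\kappa p/q},\tag{A.3}
$$
$$
\Pi\{|p^{-1}\xi_{\cdot k}^\top\xi_{\cdot l}-1\{k=l\}|>\epsilon\}\le e^{-\kappa p^{1/4}}.\tag{A.4}
$$

For (A.3), replace each row of squared norm above $Hq$ by zero. By symmetry and the Cauchy–Schwarz inequality, a truncated row has second moment matrix at least $(1-\sqrt{\mathbb E\xi^4/H})I_q$. Take $H$ large and apply the matrix Chernoff bound (Tropp 2012). It states that a sum of independent positive semidefinite $q\times q$ matrices of norm at most $b$, whose mean has least eigenvalue $\nu$, has least eigenvalue below $(1-\epsilon)\nu$ with probability at most $qe^{-\epsilon^2\nu/(2b)}$.

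For (A.4), let $Y=\pm(\xi_{jk}\xi_{jl}-1\{k=l\})$. Since $|\xi_{jk}|^{1/2}$ is gamma distributed, $\mathbb Ee^{2b|Y|^{1/4}}<\infty$ for some $b>0$. With $s=bp^{-3/4}$ we have $s\min(Y,p)\le b|Y|^{1/4}$ and $\mathbb E\min(Y,p)\le0$, so $\mathbb Ee^{s\min(Y,p)}\le1+Cs^2$. Each tail in (A.4) is therefore at most $p\,\Pi(Y>p)+e^{-\epsilon sp+Cs^2p}$, which suffices.

We also use Lemma 1 of Laurent & Massart (2000). If $Q=\sum b_i\zeta_i^2$, with $b_i\ge0$ and independent standard normal $\zeta_i$, then each of the inequalities
$$
Q-\mathbb EQ\le2\|b\|\sqrt x+2x\max_ib_i,\qquad Q-\mathbb EQ\ge-2\|b\|\sqrt x\tag{A.5}
$$
fails with probability at most $e^{-x}$.

### A.2 Proof of Lemma 2.5

Exchanging $(\lambda_k,\xi_{\cdot k})$ and $(\lambda_l,\xi_{\cdot l})$ leaves $\Sigma$ unchanged. The ratio of the posterior density before the exchange to that after it is therefore
$$
(\lambda_l/\lambda_k)^{l^{c_1}-k^{c_1}}\exp\{-(\lambda_k-\lambda_l)(k^{-c_2}-l^{-c_2})\}.
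$$
Integrating over the stated event proves the first claim.

For the second, condition on $\xi_{\cdot k}$, $\Omega$ and the other columns, and let $v=120/\lambda_k^4$. By the rank-one update formulas, the likelihood is proportional to $(1+bv)^{-n/2}\exp\{b'v/(1+bv)\}$ for some $b,b'\ge0$. Its product with $v^{n/2}$ is nondecreasing in $v$. The likelihood is thus $\lambda_k^{2n}$ times a nonincreasing function of $\lambda_k$, which gives the stochastic order. ∎

### A.3 Proof of Theorem 2.1(i) and (iii)

Apply (5) to $A=\{t_k\le\tau_0\text{ for all }k>r\}$. By (A.1), $Z\ge e^{-C\lambda_*-O_P(1)}$. For a large constant $M$, the event $\{\max_k\lambda_k>M\lambda_*\}$ has prior probability at most $e^{-2C\lambda_*}$. So does $\{\mu_K(\Xi^\top\Xi)<p/2\}$, by (A.3) and $\lambda_*=O(p^{1/4})$. By (4), both complements hold a posteriori, and on them $\mu_K(BB^\top)\ge\theta_*/(2M^4)$. This proves (i).

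Lemma 2.5 gives $\lambda_k\le Cn$ a posteriori, which proves (iii). ∎

### A.4 Proof of Theorems 2.1(ii) and 2.2

Let $e_n=\lambda_*$ if $K$ is finite and $e_n=k_*^{1+c_1}$ if $K=\infty$. In both cases $e_n\to\infty$, $e_n=o(n)$, and
$$
\lambda_*\sum_{k\le\min(K,4k_*)}k^{-c_2}\le Ce_n .
$$
For $\delta\in(0,1/4)$, define
$$
\begin{aligned}
A_-&=\{\lambda_k\ge(1-2\delta)\lambda_*\text{ for all }k>r\},\\
A_+&=\{\lambda_k\ge(1+\delta)\lambda_*\text{ for }r<k\le4k_*,\quad \lambda_k\ge k^c/2\text{ for }k>4k_*\}.
\end{aligned}
$$
For finite $K$, the last condition is eventually empty.

*Step 1: a lower bound on $Z$.* By (A.1) and (A.2), with $C$ independent of $\delta$,
$$
\Pi(A_+)\ge\tfrac12e^{-Ce_n},\qquad\Pi(A_+)\ge\tfrac12e^{-C\delta e_n}\,\Pi(A_-).
$$
On $A_+$ we have $\sup_{k>r}t_k\le(1+\delta)^{-4}$. The sum $\sum_{k>r}\sqrt{t_k}$ is bounded when $K$ is finite, and is $O(k_*)$ when $K=\infty$. In the latter case $k_*^2=o(e_n)$, because $c_1>1$. Thus (5) gives
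$$
Z\ge\Pi(A_+)\,e^{-o_P(e_n)}\ge e^{-o_P(n)}.\tag{A.6}
$$

*Step 2: $A_-$ holds a posteriori.* Take $N=K$ in the finite case and $N=\lceil n^{1/c_1}\rceil$ in the infinite case. In the latter case $k_*=o(N)$. By (A.2), outside a set of prior probability $e^{-\kappa n}$ we have $\lambda_k\ge k^c/2$ for all $k>N$, and then
$$
\sum_{k>N}t_k\le CN(k_*/N)^{4c}\le N.
$$
By (4), (6) and (A.6), a posteriori at most $r$ of the $\lambda_k$ are below $(1-\delta)\lambda_*$.

If in addition $\lambda_l<(1-2\delta)\lambda_*$ for some $l>r$, then $\lambda_k\ge(1-\delta)\lambda_*$ for some $k\le r$. By Lemma 2.5, the posterior probability of this is at most
$$
\sum_{k\le r<l}(1+\delta)^{-(l^{c_1}-k^{c_1})}\exp\{-\delta\lambda_*(k^{-c_2}-l^{-c_2})\},
$$
which tends to zero by dominated convergence.

Combining Steps 1 and 2 with (4) gives the following principle.

> (★) Suppose there is $\kappa>0$ such that, for every small $\delta$, $\Pi(F_n\mid A_-)\le e^{-\kappa e_n}$ for large $n$. Then the complement of $F_n$ holds a posteriori.

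Indeed, $Z(F_n\cap A_-)/Z\le\exp\{(C\delta-\kappa+o_P(1))e_n\}$, and we may take $\delta<\kappa/C$.

*Step 3: finite $K$.* Since $\log\Pi(\lambda_k>x)\sim-xk^{-c_2}$, (★) applies to $\{\lambda_k>(1+\epsilon)\lambda_*\}$ for $k>r$. With Step 2, this shows that $\lambda_k/\lambda_*\to1$. The events in (A.4) are independent of $A_-$, and $\lambda_*=O(p^{1/4})$, so (★) applies to them too. This proves Theorem 2.1(ii).

*Step 4: infinite $K$.* Here a deviation of a single $\lambda_k$ may cost too little prior mass for (★). We apply (★) to blocks of columns and then use Lemma 2.5.

Fix $u>1$, and call an index $l$ *typical* if $\lambda_l/l^c\in[1/u,u]$. Let $F_n$ be the event that some interval $[y,uy]$ with $y\ge k_*$ contains no typical index. On $F_n$, all integers in $[i,u(i-1)]$ are atypical for some integer $i\ge k_*$.

Given $A_-$, the $\lambda_l$ remain independent. For $l\ge k_*$ and large $n$, the condition imposed on $\lambda_l$ has prior probability at least $1/2$. Hence $l$ is atypical with conditional probability at most $2e^{-\kappa l^{c_1}}$, where $\kappa$ does not depend on $\delta$. It follows that
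$$
\Pi(F_n\mid A_-)\le\sum_{i\ge k_*}e^{-\kappa i^{1+c_1}}\le e^{-\kappa e_n/2},
$$
so $F_n^c$ holds a posteriori.

Also, a posteriori $\lambda_k\le u\lambda_l$ for all pairs with $l\ge\max(uk,k_*)$. By Lemma 2.5, the failure probability is at most $\sum_{l\ge k_*}l\,u^{-(1-u^{-c_1})l^{c_1}}\to0$.

Work on these two events and on $A_-$.

- For any $k\ge1$, put $y=u\max(k,k_*)$. A typical $l\in[y,uy]$ gives $\lambda_k\le u^{2+2c}\max(k,k_*)^c$.
- For $k\ge u^2k_*$, a typical $l\in[k/u^2,k/u]$ gives $\lambda_k\ge u^{-2-2c}k^c$.
- For $r<k<u^2k_*$, the event $A_-$ gives $\lambda_k\ge(1-2\delta)u^{-2c}\max(k,k_*)^c$.

Taking $u$ close to $1$ and $\delta$ small proves (2).

Finally, fix $M$ and let $\Xi$ consist of the first $q=\lceil Mk_*\rceil$ columns. Since $k_*e_n\le\lambda_*^3=O(p^{3/4})$, (★) applies to the event in (A.3). Together with the upper bound on $\lambda_k$, this shows that a posteriori
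$$
\mu_k(BB^\top)\ge(1-\epsilon)\theta_*\min_{l\le k}t_l\ge(1-2\epsilon)\theta_*\min\{1,(k_*/k)^{4c}\}\qquad(k\le Mk_*).
$$
By the Eckart–Young theorem, the two left sides in (3) are at least $\mu_{L+1}(BB^\top)$ and $\sum_{k>L}\mu_k(BB^\top)^2$. Since $M$ and $\epsilon$ are arbitrary and $\int_0^\infty\min(1,x^{-8c})\,dx=8c/(8c-1)$, (3) follows. ∎

### A.5 Proof of Proposition 2.3

The assumptions give $k_*=O(\min(n^{1/2},p^{1/4}))$. For large $M$, let $A$ require $\lambda_k\ge M\lambda_*$ for $k\le4M^{1/c}k_*$ and $\lambda_k\ge k^c/2$ for the other $k$. On $A$,
$$
\sup_kt_k\le M^{-4}\le\tau_0,\qquad\sum_k\sqrt{t_k}\le CM^{1/c-2}k_*\le Ck_*/M .
$$
By (A.1) and (A.2), $-\log\Pi(A)=O(k_*^{1+c_1})=o(k_*^2)$. The constant in (5) does not depend on $M$, so $Z\ge e^{-o_P(k_*^2)}$.

Let $q=\lceil\epsilon k_*\rceil$, and let $F$ be the event that at least $q$ columns have $t_k\ge\epsilon$. The event
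$$
E=\{\|X\|_F^2\le np+\epsilon q\sqrt{np}/4\}
$$
satisfies $P_0(E)\to1$. Fix $\lambda\in F$. By (A.3), except with probability $qe^{-\kappa p/q}\le e^{-q^2}$, the matrix $\Sigma\succeq I_p$ has $q$ eigenvalues of at least $1+\epsilon\theta_*/2$. Then $\|X\|_F^2$ dominates a weighted chi-square variable with mean $np+\epsilon q\sqrt{np}/2$, whose squared weights sum to $O(np+nq\theta_*^2)=O(np)$. By (A.5), $P(E\mid\lambda)\le e^{-\kappa q^2}$. Thus $\mathbb E_0[1_EZ(F)]\le e^{-\kappa q^2}$, and $Z(F)/Z\to0$ in probability. ∎

### A.6 Proof of Theorem 2.4

Write $S=\prod_{k>r}S_k$.

Assume (ii). Iterating $S_k(x^2)\ge S_k(x)/2$ shows that $S_k(x)\ge\kappa/\log x$ for large $x$. By (5),
$$
Z\ge S(2\lambda_*)\,e^{-O_P(1)}\ge e^{-o_P(n)}.
$$
By (6), a posteriori there is a set $I$ of $K-r$ columns with $\lambda_k>\lambda_*/2$ for all $k\in I$.

For a given $I$, this event has prior probability at most $S(\lambda_*/2)\sim S(2\lambda_*)$, by the ordering of the $S_k$. Conditionally on it, (ii) shows that $\min_{k\in I}\lambda_k>\lambda_*^3$ with probability tending to one. Since $p/\lambda_*^{12}\to0$,
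$$
\mu_{r+1}(BB^\top)\le\sum_{k\in I}\|B_{\cdot k}\|^2\to0
$$
in conditional prior probability. The event that some such $I$ exists and $\mu_{r+1}(BB^\top)>\epsilon$ therefore has prior probability $o(S(2\lambda_*))$. Now (4) gives (i).

Conversely, suppose that (ii) fails. Take $r=0$ and fix $1<\beta<2\gamma/(1+\gamma)$. The ratio $S(x^\beta)/S(x)$ does not tend to one, since otherwise iteration would give (ii). Choose $x_i\to\infty$ with $S(x_i^\beta)\le(1-\kappa)S(x_i)$, and sample sizes $n_i$ for which $2\lambda_*\le x_i\le3\lambda_*$. Along this sequence, put
$$
A=\{x_i<\min_k\lambda_k\le x_i^\beta\},\qquad U=\{\min_k\|\xi_{\cdot k}\|^2<p/2\},\qquad F=\{\mu_1(BB^\top)\le1\}.
$$
By (5), $Z(A)\ge\kappa S(x_i)e^{-O_P(1)}$. By (A.3) and $S(x_i)\ge e^{-Cx_i}$, we have $\Pi(U)=o(S(x_i))$.

The choice of $\beta$ gives $p/x_i^{4\beta}\to\infty$, so eventually $F\subset U\cup\{\min_k\lambda_k>x_i^\beta\}$. Hence $Z(F)=O_P(S(x_i))$ and $Z(F^c)\ge Z(A)-Z(U)$. The posterior odds of $F$ are thus bounded in probability, and (i) fails. ∎

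## Appendix B. Proofs for Section 3

### B.1 Random shifts of a Gaussian vector

Let $h(u)=\sqrt{\log(e/u)}$ for $0<u\le1$, and let $\zeta$ be a standard Gaussian vector.

**Lemma B.1.** *Let $V$ be a bounded random vector independent of $\zeta$, and let $V'$ be an independent copy. Suppose that $\mathbb Ee^{\langle V,V'\rangle}\le1+\chi^2$ with $0<\chi\le M$. For every $[0,1]$-valued $f$ with $\mathbb Ef(\zeta)>0$,*
$$
h(\mathbb Ef(\zeta+V))\le h(\mathbb Ef(\zeta))+C_M\chi .
$$

The use of Ehrhard's inequality for lower tails of convex functions comes from Paouris & Valettas (2018). For small $\chi$, a tail bound of the form (B.1) below is Proposition 2.6 of Bilyk et al. (2026). We will iterate the lemma over columns, in the manner of the group privacy bound of Dong et al. (2022).

*Proof.* The likelihood ratio $L(z)=\mathbb Ee^{\langle z,V\rangle-\|V\|^2/2}$ is log-convex, with $\mathbb EL(\zeta)=1$ and $\operatorname{Var}L(\zeta)\le\chi^2$. Let $\Phi$ be the standard normal distribution function, and let $q(x)$ be the $\Phi(x)$-quantile of $\log L(\zeta)$. Ehrhard's (1983) inequality states that $A\mapsto\Phi^{-1}(P(\zeta\in A))$ is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $\log L$, it shows that the nondecreasing function $q$ is convex.

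If $\chi\le1/6$, Chebyshev's inequality gives $|e^{q(x)}-1|\le3\chi$, and hence $|q(x)|\le6\chi$, for $x=0,1$. If $1/6<\chi\le M$, the Paley–Zygmund inequality gives $q(x_0)\ge-\log2$ for some $x_0=x_0(M)$, and Markov's inequality gives $q(x_0+1)\le C_M$. In both cases convexity and monotonicity yield
$$
q(x)\ge-b(1+|x|)\quad\text{for all }x,\qquad b=C_M\chi.\tag{B.1}
$$
Thus $Y=\max\{-\log L(\zeta),0\}/b$ satisfies $\mathbb Ee^{sY}\le2e^{s+s^2/2}$ for $s>0$.

Let $u=\mathbb Ef(\zeta)$, and let $\nu$ have density $f/u$ with respect to the law of $\zeta$. Jensen's inequality with $s=h(u)\ge1$ gives
$$
\mathbb E_\nu Y\le1+s/2+s^{-1}\log(2/u)\le3h(u).
$$
A second application gives $\mathbb Ef(\zeta+V)=u\,\mathbb E_\nu L\ge ue^{-3bh(u)}$. Therefore $h(\mathbb Ef(\zeta+V))\le h(u)+2b$. ∎

### B.2 Proof of Lemma 3.1

Let $w_j=\sigma_j^{-2}$. For a small fixed $\epsilon>0$, with probability tending to one,
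$$
\sum_jw_j^2\le(1+\epsilon)mp,\qquad\sum_jw_j^4\le2p\,\mathbb Ew_1^4.\tag{B.2}
$$
Fix such an $\Omega$.

*Step 1: one column.* A column of strength $t\in(0,\tau]$ shifts $\Omega^{-1/2}X$ by the matrix
$$
V=(\sqrt{vw_j}\,\xi_j\eta_i)_{j,i},\qquad v=t/\sqrt{mnp},\qquad\eta\sim\mathcal N(0,I_n).
$$
With $H=8\,\mathbb Ew_1^4\,\mathbb E\xi_1^8$, let
$$
\mathcal G=\Big\{\|\eta\|^2\le n/\sqrt t,\quad\sum_jw_j^4\xi_j^8\le Hp/t\Big\}.
$$
The Chebyshev and Markov inequalities give, for large $n$ and uniformly in $t$,
$$
P(\mathcal G^c)\le\frac{2t}{n(1-\sqrt t)^2}+\frac t4\le\frac t2 .
$$

Denote independent copies by primes. Then $\langle V,V'\rangle=\sum_jy_j$ with $y_j=v\langle\eta,\eta'\rangle w_j\xi_j\xi_j'$. On $\mathcal G\cap\mathcal G'$, the Cauchy–Schwarz inequality gives
$$
\sum_jy_j^4\le v^4\langle\eta,\eta'\rangle^4\,\frac{Hp}t\le\frac{Ht^2}{m^2p}\langle\eta,\eta'\rangle^2 .
$$
The event $\mathcal G$ does not depend on the signs of the $\xi_j$. Average over these signs and use $\cosh y\le(1+y^2/2)e^{y^4/24}$, which follows by comparing power series. Insert the bound on $\sum y_j^4$, then drop the restrictions on $\xi,\xi'$ and integrate them out. This gives
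$$
\mathbb E[e^{\langle V,V'\rangle};\mathcal G\cap\mathcal G']\le\mathbb E\Big[\exp\Big\{\frac{bt^2}{2n}\langle\eta,\eta'\rangle^2\Big\};\ \|\eta\|^2\le\frac n{\sqrt t}\Big]\le(1-bt^{3/2})^{-1/2},
$$
where $b=1+\epsilon+Hn/(12m^2p)$. The last inequality is a Gaussian integral over $\eta'$. Under either assumption of the lemma, a small enough $\epsilon$ or $\tau_0$ keeps $b\tau^{3/2}$ below a constant smaller than one.

Dividing by $P(\mathcal G)^2$, we see that $V$ conditioned on $\mathcal G$ satisfies Lemma B.1 with $\chi^2=Ct$. Removing the conditioning loses a factor of at most $1-t/2$, and $h((1-t/2)u)\le h(u)+\sqrt t$. Hence
$$
h(\mathbb Ef(\zeta+V))\le h(\mathbb Ef(\zeta))+C\sqrt t\tag{B.3}
$$
for every $f$ as in Lemma B.1.

*Step 2: all columns.* Condition also on the contribution $X_0$ of the first $r$ factors, and take $f(z)=1_E(X_0+\Omega^{1/2}z)$. Apply (B.3) successively to the functions $z\mapsto\mathbb Ef(z+V_{r+1}+\dots+V_{k-1})$, with shift $V_k$. This yields
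$$
h(P_t(E\mid X_0,\Omega))\le h(P_0(E\mid X_0,\Omega))+C\sum_{k>r}\sqrt{t_k}.
$$
For infinitely many columns we may assume that the sum is finite. Then $\sum V_k$ converges almost surely, and the inequality passes to the limit because $z\mapsto\mathbb Ef(\zeta+z)$ is bounded and continuous.

If $P_0(E)\ge\alpha$, then $P_0(E\mid X_0,\Omega)\ge\alpha/2$ with probability at least $\alpha/2$. For large $n$, this and (B.2) hold together with probability at least $\alpha/4$. Integrating over that event proves the lemma. ∎

### B.3 A spectral bound

We write *w.o.p.* for "with probability at least $1-e^{-\kappa n}$ for large $n$", uniformly over the parameters under consideration.

**Lemma B.2.** *Let $p/n\to\infty$, $0\le d_j\le C$ and $\sum_{j\le p}d_j^2\ge p/C$. For independent $z_j\sim\mathcal N(0,I_n)$, put*
$$
D=\sum_jd_j,\qquad s=\Big(n\sum_jd_j^2\Big)^{1/2},\qquad W=s^{-1}\Big(\sum_jd_jz_jz_j^\top-DI_n\Big).
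$$
*For fixed $x>2$, $\mu_1(W)\le x$ w.o.p. Suppose also that $V$ is an independent $n\times q$ standard Gaussian matrix, with $q$ fixed, and that $\vartheta>1$ is fixed with $x<\vartheta+1/\vartheta$. Then $\mu_q(W+\vartheta VV^\top/n)>x$ w.o.p.*

*Proof.* Let $\Lambda=\operatorname{diag}(\sqrt{d_j})$, and let $M$ have rows $\sqrt{d_j}z_j^\top$. For unit vectors $u\in\mathbb R^p$ and $y\in\mathbb R^n$, consider the processes
$$
u^\top My+\|\Lambda u\|\zeta_0\qquad\text{and}\qquad\langle\Lambda u,\zeta_1\rangle+\|\Lambda u\|\langle y,\zeta_2\rangle,
$$
where $\zeta_0,\zeta_1,\zeta_2$ are independent standard Gaussians of dimensions $1,p,n$. The variances agree. The covariance of the first exceeds that of the second by
$$
(\|\Lambda u\|\|\Lambda u'\|-\langle\Lambda u,\Lambda u'\rangle)(1-\langle y,y'\rangle)\ge0.
$$
By Slepian's lemma, the supremum of the first is stochastically smaller than that of the second. With $u_0=\Lambda\zeta_1/\|\Lambda\zeta_1\|$ and $b=\|u-u_0\|$, the second is at most
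$$
\|\Lambda\zeta_1\|(1-b^2/2)+\|\zeta_2\|(\|\Lambda u_0\|+\sqrt C\,b).
$$
Maximizing over $b$ gives $\|M\|\le\sqrt D+s/\sqrt D+o_P(\sqrt n)$. Hence $\mu_1(W)\le2+o_P(1)$.

Theorem 2.1 and Remark 2.3 of Wang & Paul (2014) show that the empirical spectral distribution of $W$ converges to the semicircle law on $[-2,2]$, provided $p^{-1}\sum d_j$ and $p^{-1}\sum d_j^2$ have positive limits. Passing to subsequences makes the convergence in probability uniform over our weights.

Each singular value of $M$ is a $\sqrt C$-Lipschitz function of the $z_j$, with median $O(\sqrt p)$, and $s\asymp\sqrt{np}$. By Gaussian concentration, w.o.p. all eigenvalues of $W$ lie within any fixed distance of their medians. This proves the first claim. It also shows that w.o.p. $\|(xI-W)^{-1}\|$ is bounded and $n^{-1}\operatorname{tr}(xI-W)^{-1}$ lies within any fixed distance of
$$
\tfrac12\big(x-\sqrt{x^2-4}\big)>1/\vartheta .
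$$

We finish with the usual outlier argument (Benaych-Georges & Nadakuditi 2011). By (A.5) and polarization, w.o.p. $(\vartheta/n)V^\top(xI-W)^{-1}V\succ I_q$. Conjugating by $(xI-W)^{-1/2}$ then shows that $\vartheta VV^\top/n-(xI-W)$ has $q$ positive eigenvalues. ∎

### B.4 Proof of Lemma 3.2

The test uses principal components with estimated weights $\sigma_j^{-4}$. These are the weak-signal limit of the optimal weights of Hong et al. (2023).

Put $\vartheta=1+\delta/2$ and fix $x\in(2,\vartheta+1/\vartheta)$. Choose $\epsilon>0$ so small that
$$
(1+\delta)(1-\epsilon)\sqrt{\frac{1-2\epsilon}{1+\epsilon}}>\vartheta,\qquad x\sqrt{1-\epsilon}>2+2\epsilon.\tag{B.4}
$$
The constants $H,\rho,R$ will be chosen below, in this order. Split the observations into groups of sizes $n_1=n_2=\lfloor\epsilon n\rfloor$ and $n_3=n-2n_1$.

1. Let $J$ be the set of variables whose mean square in the first group is at most $R$.
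2. Let $Y$ be the data of the second group in rows $J$, and let $\hat Y$ be its best approximation of rank at most $N$. Let $\hat\sigma_j^2$ be the mean square of row $j$ of $Y-\hat Y$. Put $g_j=\min(\hat\sigma_j^{-4},H)$ for $j\in J$ and $g_j=0$ otherwise.
3. From the third group $X_3$, form $U=X_3^\top\operatorname{diag}(g)X_3$. Let $\bar\mu$ be the average of its $n_3-N$ smallest eigenvalues.

Define
$$
E_n=\big\{|J|\ge(1-\rho)p,\quad\mu_{r+1}(U)-\bar\mu\le(2+2\epsilon)\sqrt{mn_3p}\big\}.
$$
Steps 1–3 below hold uniformly over all strengths with $\sum_{k>N}t_k\le N$. Zero strengths are allowed, so they cover $P_0$ as well.

*Step 1: the noise variances.* A chi-square bound and $\log p=o(n)$ show that w.o.p. $\Sigma_{jj}\le2R$ for all $j\in J$. The variables $\min(\sum_{k>N}B_{jk}^2,2R)$, $j\le p$, are independent, and their means sum to at most $N\theta_*$. By Chernoff's bound, w.o.p.
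$$
\Delta:=\sum_{j\in J}\sum_{k>N}B_{jk}^2\le2N\theta_*+2Rn=o(\sqrt{np}).\tag{B.5}
$$

Condition on $B,\Omega$ and $J$. Write $Y=Y_0+Y_1+Y_2$ for the contributions of the first $N$ factors, the remaining factors and the noise. Gaussian concentration gives, w.o.p.,
$$
\|Y_1\|_F^2\le Cn\Delta,\qquad\|Y_2\|\le C\sqrt p,\qquad\sum_{j\in J}\big(\|(Y_2)_{j\cdot}\|-\sqrt{n_2}\,\sigma_j\big)^2\le Cp .
$$
Optimality of $\hat Y$ implies $\|\hat Y-Y_0\|_F^2\le2\langle Y_1+Y_2,\hat Y-Y_0\rangle$. Since $\hat Y-Y_0$ has rank at most $2N$,
$$
\|\hat Y-Y_0\|_F\le2\|Y_1\|_F+2\sqrt{2N}\,\|Y_2\|=o(\sqrt{np}).
$$
Thus $\|Y-\hat Y-Y_2\|_F=o(\sqrt{np})$, and $\sum_{j\in J}(\hat\sigma_j-\sigma_j)^2=o(p)$. Let $g_j^0=\min(\sigma_j^{-4},H)$. This is a Lipschitz function of $\sigma_j$, so w.o.p.
$$
\sum_{j\in J}|g_j-g_j^0|=o(p).\tag{B.6}
$$

*Step 2: the weights.* Fix $r+1$ columns, and let $\xi_j\in\mathbb R^{r+1}$ be their standardized loadings in row $j$. For $H\ge1$, the quantities
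$$
(g_j^0\sigma_j^2)^2\qquad\text{and}\qquad g_j^0\,\xi_j\xi_j^\top1\{\|\xi_j\|^2\le H\}
$$
have norm at most $H^2$. Their means tend to $m$ and $mI_{r+1}$ as $H\to\infty$. Choose $H$ so that both means are within $\epsilon m/4$ of these limits, and put $\rho=\min\{1/2,\epsilon m/(4H^2)\}$.

Let $d_j=g_j\sigma_j^2\le2RH$. By Hoeffding's inequality and (B.6), w.o.p. either $|J|<(1-\rho)p$ or
$$
\Big|\sum_jd_j^2-mp\Big|\le\epsilon mp,\qquad\sum_jg_j\xi_j\xi_j^\top\succeq(1-\epsilon)mp\,I_{r+1}.\tag{B.7}
$$
Under $P_0$, the mean square of one variable in the first group is tight. Choose $R$ so that $P_0(j\notin J)\le\alpha\rho$. Then $P_0(|J|<(1-\rho)p)\le\alpha$.

*Step 3: the third group.* Condition on the parameters and the first two groups, and suppose that the bounds of Step 1 and (B.7) hold. Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $\Gamma=\operatorname{diag}(g)^{1/2}\Sigma\operatorname{diag}(g)^{1/2}$. Then
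$$
U=\sum_j\gamma_jz_jz_j^\top
$$
for independent $z_j\sim\mathcal N(0,I_{n_3})$. Sort the $d_j$ in decreasing order, and define $D,s,W$ as in Lemma B.2 with $n_3$ in place of $n$.

The matrix $\Gamma$ is the sum of a diagonal matrix with entries $d_j$ and two positive semidefinite matrices. One has rank at most $N$ and the other has trace at most $H\Delta$. By interlacing and (B.5),
$$
\gamma_j\ge d_j,\qquad\sum_{j>N}\gamma_j\le D+o(s),\qquad\Big(\sum_{j>N}\gamma_j^2\Big)^{1/2}\le C\sqrt p+H\Delta=o(s).\tag{B.8}
$$

*Step 4: behavior under $P_0$.* Here $\gamma_{j+r}\le d_j$. Removing the first $r$ terms of $U$ and applying Lemma B.2 gives $\mu_{r+1}(U)\le D+(2+o_P(1))s$. Since $U\succeq DI+sW$, and $\operatorname{tr}W$ has mean zero and variance two,
$$
\bar\mu\ge D+s\,\frac{\operatorname{tr}W-N\mu_1(W)}{n_3-N}\ge D-o_P(s).
$$
By (B.7), $2s\le(2+\epsilon)\sqrt{mn_3p}$. Hence $\liminf P_0(E_n)\ge1-\alpha$.

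*Step 5: behavior on $\mathcal T$.* In Step 2, choose $r+1$ columns of strength above $1+\delta$. By (B.7),
$$
\gamma_{r+1}\ge(1+\delta)(1-\epsilon)\sqrt{mp/n},
$$
and (B.4) gives $n_3\gamma_{r+1}/s>\vartheta$. Apply Lemma B.2 to the weights $(d_j)_{j>r+1}$, with $V=(z_1,\dots,z_{r+1})$. Deleting $r+1$ weights changes $D$ by $O(1)$ and multiplies $s$ by $1-o(1)$. Therefore, w.o.p.,
$$
\mu_{r+1}(U)\ge D+(x-o(1))s.
$$

Let $Q$ be an orthogonal projection of rank $n_3-N$ that annihilates $z_1,\dots,z_N$ and depends only on them. Then
$$
\bar\mu\le\frac{\operatorname{tr}(QU)}{n_3-N}=\sum_{j>N}\gamma_j\frac{\|Qz_j\|^2}{n_3-N}.
$$
By (A.5), with probability at least $1-e^{-(n_3-N)}$ the right side is at most
$$
\sum_{j>N}\gamma_j+4\Big(\sum_{j>N}\gamma_j^2\Big)^{1/2}\le D+o(s),
$$
where we used (B.8). Thus w.o.p. $\mu_{r+1}(U)-\bar\mu\ge(x-o(1))\sqrt{(1-\epsilon)mn_3p}$. By (B.4), this exceeds the cutoff in $E_n$. The event $E_n$ also fails when $|J|<(1-\rho)p$. Hence $P(E_n\mid\lambda)\le e^{-\kappa n}$ uniformly on $\mathcal T$. ∎

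## References

Baik, J., Ben Arous, G. & Péché, S. (2005), 'Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices', *Annals of Probability* 33.

Banerjee, D. & Ma, Z. (2018), 'Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models', arXiv:1804.00567.

Benaych-Georges, F. & Nadakuditi, R. R. (2011), 'The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices', *Advances in Mathematics* 227.

Bhattacharya, A. & Dunson, D. B. (2011), 'Sparse Bayesian infinite factor models', *Biometrika* 98.

Bhattacharya, A., Dunson, D. B., Pati, D. & Pillai, N. S. (2016), 'Sub-optimality of some continuous shrinkage priors', arXiv:1605.05671.

Bilyk, D., Neumayer, S. & Ullrich, T. (2026), 'The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$', arXiv:2611.09495.

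Castillo, I. (2008), 'Lower bounds for posterior rates with Gaussian process priors', *Electronic Journal of Statistics* 2.

Dong, J., Roth, A. & Su, W. J. (2022), 'Gaussian differential privacy', *Journal of the Royal Statistical Society B* 84.

Ehrhard, A. (1983), 'Symétrisation dans l'espace de Gauss', *Mathematica Scandinavica* 53.

El Alaoui, A. & Jordan, M. I. (2018), 'Detection limits in the high-dimensional spiked rectangular model', arXiv:1802.07309.

Hong, D., Yang, F., Fessler, J. A. & Balzano, L. (2023), 'Optimally weighted PCA for high-dimensional heteroscedastic data', *SIAM Journal on Mathematics of Data Science* 5.

Ke, X. & Fan, Y. (2025), 'Bayesian $L_{1/2}$ regression', arXiv:2108.03464.

Laurent, B. & Massart, P. (2000), 'Adaptive estimation of a quadratic functional by model selection', *Annals of Statistics* 28.

Legramanti, S., Durante, D. & Dunson, D. B. (2020), 'Bayesian cumulative shrinkage for infinite factorizations', *Biometrika* 107.

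Liu, S., Zhou, Q., Fan, Y. & Ke, X. (2026), 'Bayesian factorization via $L_{1/2}$ shrinkage', arXiv:2603.27293.

Ma, Y. & Liu, J. S. (2020), 'On posterior consistency of Bayesian factor models in high dimensions', arXiv:2006.01055.

Mauri, L. & Dunson, D. B. (2026), 'Overfitted high-dimensional matrix factorizations via adaptive spectral shrinkage', arXiv:2606.19540.

Ohn, I., Lin, L. & Kim, Y. (2023), 'A Bayesian sparse factor model with adaptive posterior concentration', arXiv:2305.18488.

Onatski, A., Moreira, M. J. & Hallin, M. (2013), 'Asymptotic power of sphericity tests for high-dimensional data', *Annals of Statistics* 41.

Paouris, G. & Valettas, P. (2018), 'A Gaussian small deviation inequality for convex functions', *Annals of Probability* 46.

Pati, D., Bhattacharya, A., Pillai, N. S. & Dunson, D. B. (2014), 'Posterior contraction in sparse Bayesian factor models for massive covariance matrices', *Annals of Statistics* 42.

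Perry, A., Wein, A. S., Bandeira, A. S. & Moitra, A. (2018), 'Optimality and sub-optimality of PCA I: Spiked random matrix models', *Annals of Statistics* 46.

Rousseau, J. & Mengersen, K. (2011), 'Asymptotic behaviour of the posterior distribution in overfitted mixture models', *Journal of the Royal Statistical Society B* 73.

Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* 12.

Wang, L. & Paul, D. (2014), 'Limiting spectral distribution of renormalized separable sample covariance matrices when $p/n\to0$', *Journal of Multivariate Analysis* 126; arXiv:1308.1766.
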